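# A Meta-mechanism That Reproduces VCG with High Probability on Large Social Networks of Randomly Placed Buyers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an auction over a social network, buyers can keep competitors out by not inviting them. Fang, Zhang, Liu and Khoussainov asked for meta-mechanisms that carry classical auctions over to this setting. This paper asks whether a meta-mechanism can preserve the *outcome* that the classical auction would produce on the entire network. We give one for every anonymous, truthful and individually rational auction with non-negative payments whose outcome is decided by a shortlist of at most $k$ buyers who stay on the list when others leave. This class contains VCG with arbitrary monotone valuations. The resulting mechanism is truthful in dominant strategies, never pays a buyer, and knows neither a prior nor the size of the network. If valuations are placed in the network at random, with bias at most $\Lambda$, then on every directed network with at least $\mathrm{poly}(\Lambda k/\varepsilon)$ buyers it returns exactly the classical allocation and payments with probability at least $1-\varepsilon$. For VCG with $m$ items and fixed $\Lambda$ and $\varepsilon$, polynomially many buyers suffice for gross substitutes or identical items, and $2^{O(m)}$ suffice in general. We prove that, for small $\varepsilon$, exponentially many are necessary in general, even with a known i.i.d. prior and rewards for invitations.

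## 1 Introduction

A seller who relies on word of mouth reaches most of her market through buyers who compete with the people they invite. The study of auctions over social networks, initiated in [13], looks for mechanisms under which buyers nevertheless report their valuations and invite all their neighbours. The standard requirements are incentive compatibility (IC), individual rationality (IR) and non-deficiency (ND).

Most such mechanisms are built for one auction scenario. Fang et al. [5] proposed **meta-mechanisms** instead: uniform schemes that turn a classical mechanism $\tilde{\mathcal M}$ into a mechanism over networks. They use two benchmarks. FIRST runs $\tilde{\mathcal M}$ on the seller's neighbours, and ALL runs it on every buyer in the network. Their welfare theorems compare with FIRST, which can be matched without any diffusion. Their experiments, with random valuations on real networks, come close to ALL. But this depends on the network. On a path, their transformation of the second-price auction always sells to the first buyer, and so can lose a factor of about $n$ among $n$ buyers.

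In this paper we ask: *can a meta-mechanism reproduce ALL on every large network?* For worst-case valuations it cannot, since no IC, IR and ND mechanism is efficient [12, 18]. We therefore let an adversary choose both the network and the collection of valuations, and assume only that the assignment of valuations to positions is sufficiently random. The incentive properties must still hold on every profile.

**Contributions.** We introduce the meta-mechanism *MetaView*. It applies to classical mechanisms with a *shortlist* of size $k$ (Definition 1).

1. MetaView is IC, IR and ND on every profile, and it makes polynomially many calls to $\tilde{\mathcal M}$ and its shortlist (Theorem 2).
2. Suppose that swapping two buyers changes the probability of a placement by a factor of at most $\Lambda$. Then, on every directed network with at least $\mathrm{poly}(\Lambda k/\varepsilon)$ buyers, MetaView gives every buyer the same bundle and the same payment as ALL with probability at least $1-\varepsilon$ (Theorem 7). The valuations may be unbounded, correlated and non-identically distributed, and the mechanism knows nothing about their distribution.
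3. For VCG with complementarities, we determine up to a polynomial how large the network must be (Theorems 9–11).

For $\Lambda=1$ and a small constant $\varepsilon$, the results for VCG are as follows.

| Valuations | Buyers that suffice | Buyers that are necessary |
|---|---|---|
| Gross substitutes, or identical items | $m^{O(1)}$ | not studied here |
| Bundles of at most $d$ items | $(em/d)^{O(d)}$ | $(m/d)^{\Omega(d)}$, if no buyer is paid and $17\le d\le c_0m$ for a constant $c_0>0$ |
| General monotone | $2^{O(m)}$ | $2^{\Omega(m)}$, for all IC, IR and ND mechanisms |

The main tool is a test, based only on the reported graph, that has two properties. In any network almost every buyer passes it. Yet for any buyer $z$, few buyers can hide $z$ and still pass.

**Related work.** IDM [13] handles a single item, and LDM [15] and MUDAN [6] handle identical items. For combinatorial auctions, the frameworks of [5, 14] and the monotonicity conditions of Guo et al. [7] concern incentive and budget properties. They do not give a deficit-free mechanism that approaches the welfare of the whole network. Zhang et al. [19] approximate this welfare with an additive error, for identical items and values in $[0,1]$.

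The closest work concerns the revenue from one item under a known prior. Huang et al. [8] obtain a fraction of the whole-network optimum that depends on the number of the seller's neighbours. Zhang, Zheng and Zhao [20] reproduce Myerson's auction on networks whose exact size is known in advance, and show that no mechanism does so for all sizes. Two of their ideas reappear here. They give a buyer the best terms she could get by inviting fewer neighbours, and their potential winners correspond to our rivals.

Random placement is the assumption of the secretary problem. On a path, however, a rule that decides on each buyer before seeing the next finds the best one with probability at most about $1/e$ [4], so MetaView cannot be sequential. Our shortlist axioms adapt substitutability and irrelevance of rejected contracts from matching theory [2, 10]. The graph lemmas use the heavy–light argument of [17] and an induction in the style of the John–Nirenberg inequality [9].

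## 2 Preliminaries

We use the model of [5, 13]. A seller $s$ has $m$ indivisible items. Each buyer $x$ has a private, normalised and monotone valuation $v_x$ on bundles, and a private set $r_x$ of out-neighbours in a directed graph. She reports a valuation and invites a subset of $r_x$. A mechanism sees only the reports of the buyers who are reachable from $s$ through invitations. It gives them disjoint bundles and charges payments. Utility is value minus payment, and the *null outcome* is the empty bundle with payment zero. We require the following properties.

1. *IC*: whatever the others report, a buyer maximises her utility by reporting $v_x$ and inviting all of $r_x$.
2. *IR*: a buyer who does so has non-negative utility.
3. *ND*: the sum of the payments is non-negative.

To break ties, each buyer has a *label* that she cannot alter. Labels are distinct. Unless stated otherwise, they are drawn independently and uniformly from $[0,1]^m$. A buyer's *type* is her valuation together with her label. Our mechanism is deterministic once the labels are fixed, so its properties hold in the universal sense.

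**The classical model.** A classical mechanism $\tilde{\mathcal M}$ assigns an outcome $\tilde{\mathcal M}(S)$ to every finite set $S$ of buyers with reported types. Buyers outside $S$ get the null outcome. Throughout, $\tilde{\mathcal M}$ is IC and IR, has non-negative payments, and is *anonymous*, meaning that it depends on buyers only through their types.

**Definition 1.** A *shortlist of size $k$* for $\tilde{\mathcal M}$ is an anonymous map $K$ that selects from each non-empty set $S$ a non-empty subset $K(S)$ of at most $k$ buyers, such that:

- **(S1)** if $T\subseteq S$, then $K(S)\cap T\subseteq K(T)$;
- **(S2)** if $K(S)\subseteq T\subseteq S$, then $\tilde{\mathcal M}(T)=\tilde{\mathcal M}(S)$.

We put $K(\emptyset)=\emptyset$. By (S2), buyers outside $K(S)$ get the null outcome. For example, the two highest bidders form a shortlist for the second-price auction, and the $m+1$ highest form one for the $(m+1)$-th price auction.

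**Definition 2.** Fix a network. A random profile of types is *$\Lambda$-balanced* if, conditioned on the set of types, any two placements that differ by swapping two buyers have probabilities within a factor $\Lambda$ of each other.

Exchangeable valuations give a $1$-balanced profile. This includes i.i.d. valuations, and any fixed list of valuations placed in uniformly random order. Independent valuations whose densities are within a factor $\lambda$ of each other give a $\lambda^2$-balanced profile.

**Critical buyers.** A *network* $H$ is a directed graph on $s$ and a set $V(H)$ of buyers, all reachable from $s$. Let $R_H(x)$ be the set of buyers reachable from $s$ after $x$ is deleted, and put
$$D_H(x)=V(H)\setminus R_H(x),\qquad \rho_H(x)=|R_H(x)|+1 .$$
Thus $\rho_H(x)$ is the size of the market when $x$ invites nobody. We call $x$ *critical* for the buyers in $D_H(x)$, who include $x$ herself. These sets are the subtrees of the dominator tree rooted at $s$. The words *child* and *ancestor* always refer to this tree. We set $\rho_H(s)=0$ and $D_H(s)=V(H)\cup\{s\}$.

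Order the buyers by distance from $s$, breaking ties by a fixed order on their names. Let $\mathrm{rk}_H(x)$ be the position of $x$. The following facts follow directly by considering simple paths and shortest paths.

- **(G1)** The set $R_H(x)$, the ancestors of $x$ and their values of $\rho_H$ do not depend on the invitations of any buyer in $D_H(x)$.
- **(G2)** Every out-neighbour of $x$ in $D_H(x)$ is a child of $x$. Every child $w$ of $x$ is reachable from such an out-neighbour without passing through $x$. All of $D_H(w)$ is reachable from $w$ without passing through $x$.
- **(G3)** We have $\rho_H(x)\ge \mathrm{rk}_H(x)$. The first $\mathrm{rk}_H(x)$ positions of the order do not depend on the invitations of $x$.

All constants in $O(\cdot)$ are absolute. We write $S-y$ for $S\setminus\{y\}$.

## 3 Meta-Mechanism for Social Networks

### 3.1 Method

A buyer has no reason to hide a neighbour if she is given the best of the outcomes that hiding could bring her. The difficulty is that these outcomes come from different markets and may conflict. On a path, for example, every buyer who outbids her predecessors could win by inviting nobody.

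On a path there is a simple remedy: do not serve the last buyer. A buyer who hides her successor then becomes the last, while almost all honest buyers are unaffected. In a star, on the other hand, all buyers invite nobody and they must be served. The notion of credibility below extends the remedy to all networks. It makes conflicts rare, and two further checks rule them out altogether.

Let $G$ be the reported network and let $n_0\ge1$ be an integer parameter. We need the following terms.

- **Early buyer.** A buyer $x$ is *early* if $\mathrm{rk}_G(x)\le n_0$.

- **View.** A *view* of $x$ in a network $H$ is a pair $(x,c)$, where $c=\bot$ or $c$ is an out-neighbour of $x$ in $D_H(x)$. We write $H[x,c]$ for the network that remains when $x$ invites only $c$, or nobody if $c=\bot$. The view *contains* the buyers of $H[x,c]$ and *omits* the other buyers of $H$. By (G2), a network with $n$ buyers has at most $2n$ views in total.

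- **Score.** Let $s=x_0,x_1,\dots,x_t=x$ be the tree path to $x$, and put $\sigma_j=\rho_H(x)-\rho_H(x_j)+1$. This is the size of the subtree of $x_j$ when $x$ invites nobody. Let $h(u)=u$ for $u\ge2$ and $h(u)=1$ for $1\le u<2$. The *score* of $x$ is
$$\Psi_H(x)=\prod_{j=1}^{t}h(\sigma_{j-1}/\sigma_j).$$

- **Credible view.** The view $(x,c)$ is *credible* in $H$ if
$$\Psi_H(x)\ge\rho_H(x)^{1/4}\quad\text{or}\quad |V(H[x,c])|-\rho_H(x)\ge\rho_H(x)^{1/12}.$$
By (G1), a credible view of $x$ remains a credible view, with the same network $H[x,c]$, when $x$ invites more neighbours.

- **Rival.** Let $(y,c)$ be a view in $G$, with $H=G[y,c]$ and $W=V(H)$. A *rival* of this view is a non-early buyer $x\in W-y$ such that $x\in K\big((R_H(x)\cup\{x\})-y\big)$.

- **Offer.** The view $(y,c)$ is an *offer* to $y$, with *market* $W$, if $y$ is not early and the following hold.
  - **(O1)** It is credible in $G$.
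  - **(O2)** No rival has a credible view in $H$ that omits $y$ or a member of $K(W-y)$.
  - **(O3)** For every rival $x$ and every view $(x,c')$ in $G$ that contains $y$, buyer $y$ has a credible view in $G[x,c']$ whose buyer set $U$ satisfies $K(U-y)\subseteq W$.

Condition (O2) makes $y$ give way to a rival who could use a conflicting market. Condition (O3) ensures that her rivals can detect when she could do so. It is needed because one buyer's invitations can change the credibility of another buyer's views.

> **Algorithm 1: MetaView**
>
> **Input:** the reported network $G$ and types, a mechanism $\tilde{\mathcal M}$ with shortlist $K$, and the parameter $n_0$.
>
> For each buyer $y\in V(G)$:
> 1. Compute the offers to $y$.
> 2. If there is none, give $y$ the null outcome.
> 3. Otherwise, select an offer whose market $W_y$ maximises her reported utility in $\tilde{\mathcal M}(W_y)$. Give her the bundle and the payment that she has in $\tilde{\mathcal M}(W_y)$.

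The algorithm inspects polynomially many views. It therefore runs in polynomial time, given access to $K$ and $\tilde{\mathcal M}$.

### 3.2 Analysis

We first show that the allocation is feasible. Call $y$ *active* if she has an offer and $y\in K(W_y)$. Inactive buyers get the null outcome.

**Lemma 1.** *If $x$ and $y$ are active, then $K(W_x)\subseteq W_y$ and $\tilde{\mathcal M}(W_x)=\tilde{\mathcal M}(W_y)$.*

*Proof.* Assume $x\ne y$, and let $H_x$ and $H_y$ be the networks of their selected offers. We have $R_{H_y}(x)\subseteq R_G(x)\subseteq W_x$ and $x\in K(W_x)$. So by (S1), if $x\in W_y$, then $x$ is a rival of $y$'s offer.

Suppose that $y\notin W_x$. Then $x$ is critical for $y$, so $x\in R_G(y)\subseteq W_y$ and $x$ is a rival of $y$'s offer. By (O1) and (G1), the selected view of $x$ is also a credible view in $H_y$. It omits $y$, which contradicts (O2) for $y$. Hence $y\in W_x$, and by symmetry $x\in W_y$. Each of the two is therefore a rival of the other's offer.

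Now suppose that $z\in K(W_x)\setminus W_y$. Then $z\notin\{x,y\}$. Apply (O3) for $y$ to the selected view of $x$. It gives a credible view of $y$ in $H_x$ whose buyer set $U\subseteq W_x$ satisfies $K(U-y)\subseteq W_y$.

**Case 1:** $z\in U$. By (S1), $z\in K(U-y)\subseteq W_y$, a contradiction.

**Case 2:** $z\notin U$. By (S1), $z\in K(W_x-x)$. So this view of $y$ contradicts (O2) for $x$.

Thus $K(W_x)\subseteq W_y$, and by symmetry $K(W_y)\subseteq W_x$. By (S2), both outcomes equal $\tilde{\mathcal M}(W_x\cap W_y)$. ∎

**Theorem 2.** *For every $n_0$ and every $\tilde{\mathcal M}$ with a shortlist, the mechanism produced by MetaView is feasible, IC, IR and ND, and it never pays a buyer.*

*Proof.* By Lemma 1, all active buyers receive their parts of one outcome of $\tilde{\mathcal M}$, so the allocation is feasible. Each buyer's outcome is null or is her outcome in a run of $\tilde{\mathcal M}$. This gives **IR** and non-negative payments, and hence **ND**.

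For **IC**, note first that the offers to $y$ do not depend on her valuation, since their definition applies $K$ only to sets that exclude $y$.

Next we show that *inviting more neighbours never removes an offer*. Let $G'$ arise from $G$ when $y$ invites fewer neighbours, and let $(y,c)$ be an offer in $G'$. It is a view in $G$, and $G[y,c]=G'[y,c]$. By (G3), the early buyers are the same in both networks. So the rivals are the same, and (O1) and (O2) hold in $G$.

For (O3), let $x$ be a rival and let $(x,c')$ be a view in $G$ that contains $y$. Since $x\in V(G')$ and $R_{G'}(x)\subseteq R_G(x)$, it is also a view in $G'$. It contains $y$ there too, because reaching $y$ does not use her invitations. Hence $y$ has the required credible view in $G'[x,c']$. The network $G[x,c']$ arises from $G'[x,c']$ when $y$ invites more neighbours, so this view persists with the same buyer set.

Any report of $y$ thus gives her either the null outcome or an outcome of $\tilde{\mathcal M}$ in a market $W$ that is also offered when she is truthful. By IR and IC of $\tilde{\mathcal M}$, neither is better than what Step 2 or Step 3 gives her when she is truthful. ∎

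We now turn to the outcome. For a buyer $x$ with children, (G2) gives a view that contains a largest child subtree. Fix one and call it her *main view*. The main view of a buyer without children is $(x,\bot)$. Let $L_H(x)$ be the set of buyers that the main view omits.

If $z\in L_H(x)$, then the subtree size at least halves on the step from $x$ towards $z$. So in a network with $n$ buyers,
$$\sum_x|L_H(x)|\le n\log_2 n. \tag{1}$$

The next three lemmas hold for every network. They are proved in Appendix A.

**Lemma 3.** *Let $H$ have at most $n$ buyers. Call $x$ regular in $H$ if $\rho_H(x)\ge n^{11/12}$ and her main view is credible. All but $O(n^{11/12})$ buyers are regular.*

**Lemma 4.** *Fix a buyer $z$ of $H$. The sum of $1/\rho_H(x)$ over the buyers $x$ with $\rho_H(x)>n_0$ who have a credible view omitting $z$ is $O(n_0^{-1/12})$.*

**Lemma 5.** *Call $x$ a hub of $H$ if she has more than $\rho_H(x)^{1/25}$ children. The sum of $1/\rho_H(x)$ over the hubs with $\rho_H(x)>n_0$ is $O(n_0^{-1/25})$.*

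Randomness enters only through the following bound.

**Lemma 6.** *Let the types be $\Lambda$-balanced, and put $\kappa=5\Lambda k$. Let $x_1,\dots,x_j$ be distinct buyers, where $j\le3$, and let $S_i\ni x_i$ be fixed sets. Conditioned on the set of types,*
$$\Pr\big[x_i\in K(S_i)\text{ for all }i\big]\le\prod_{i}\frac{\kappa}{|S_i|}.$$

*Proof.* Put $a_i=\lceil|S_i|/5\rceil$. We choose disjoint sets $T_i$ with $x_i\in T_i\subseteq S_i$ and $|T_i|=a_i$. This can be done greedily in increasing order of $a_i$, since $|S_i|\ge5a_i-4\ge3a_i$ whenever $a_i\ge2$. By (S1), $x_i\in K(S_i)$ implies $x_i\in K(T_i)$.

Condition on the placement outside $T_i$. This determines the events for the other sets $T_{i'}$. For any $w\in T_i$, swapping $x_i$ and $w$ shows that $\Pr[x_i\in K(T_i)]\le\Lambda\Pr[w\in K(T_i)]$. Averaging over $w$ bounds the left side by $\Lambda k/a_i$. The chain rule completes the proof. ∎

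**Theorem 7.** *Let $\tilde{\mathcal M}$ have a shortlist of size $k$. Let $G$ be any network with buyer set $V$, $|V|=n$, and $\Lambda$-balanced types. Under truthful reports, and conditioned on the set of types, MetaView returns exactly $\tilde{\mathcal M}(V)$ except with probability*
$$O\!\left((\Lambda k)^2\,n_0^{-1/25}+\Lambda k\,n_0/n\right).$$
*In particular, there is an absolute constant $C$ such that for every $\varepsilon\in(0,1)$, some $n_0$ depending only on $\Lambda k$ and $\varepsilon$ makes this probability at most $\varepsilon$ whenever $n\ge C(\Lambda k)^{51}\varepsilon^{-26}$. The expected social welfare and the expected revenue are then at least $1-\varepsilon$ times those of ALL.*

*Proof.* Suppose that every buyer in $K(V)$ has an offer. By (S1), they are all active. By Lemma 1, the market $W_y$ of any $y\in K(V)$ contains $K(V)$, so $\tilde{\mathcal M}(W_y)=\tilde{\mathcal M}(V)$. By Lemma 1 again, every active buyer gets her outcome in $\tilde{\mathcal M}(V)$. Inactive buyers lie outside $K(V)$ and get the null outcome in both mechanisms.

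It therefore suffices to bound the probability that the main view of some $y\in K(V)$ is not an offer. Put $\eta=1/25$. We may assume that $n\ge n_0$ and $\kappa^2\le n_0^{\eta}$, since otherwise the bound is trivial.

Call $y$ *good* if she is regular in $G$ and $\mathrm{rk}_G(y)>\max\{n_0,n^{1-\eta}\}$. A good buyer is not early, and her main view satisfies (O1). For the rest of the proof, $H_y$ and $W_y$ denote the network and the buyer set of her main view. They do not depend on the types.

Let $y$ be good and let $x\in W_y-y$ be non-early. By (G3),
$$\rho_{H_y}(x)\ge\min\{\mathrm{rk}_G(x),\mathrm{rk}_G(y)\}>n_0. \tag{2}$$
Buyer $x$ is a rival exactly when she is shortlisted in a certain fixed set, and this set has size at least $\rho_{H_y}(x)/2$. There are four ways to fail. We bound each by Lemma 6 and a union bound.

**Case 1: some $y\in K(V)$ is not good.** By Lemma 3, at most $n_0+O(n^{1-\eta})$ buyers are not good. The probability is $O(\kappa n_0/n+\kappa n^{-\eta})$.

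**Case 2: (O2) fails for a good $y\in K(V)$.** Then some rival $x$ has a credible view in $H_y$ that omits a buyer $z$, where $z=y$ or $z\in K(W_y-y)$. Note that $z\ne x$. By (2) and Lemma 4, applied to $H_y$, the probability is at most
$$\sum_{y}\frac{\kappa}{n}\Big(1+\sum_{z\in W_y-y}\frac{\kappa}{|W_y-y|}\Big)\cdot O\big(\kappa n_0^{-1/12}\big)=O\big(\kappa^3n_0^{-1/12}\big)=O\big(\kappa^2n_0^{-\eta}\big).$$

**Case 3: a good $y\in K(V)$ has a rival who is a hub of $H_y$.** By (2) and Lemma 5, the probability is $O(\kappa^2n_0^{-\eta})$.

**Case 4: (O3) fails for a good $y\in K(V)$ and a rival $x$ who is not a hub of $H_y$.** Every out-neighbour of $x$ in $D_G(x)$ lies in $D_{H_y}(x)$, and so is a child of $x$ in $H_y$. Hence $x$ has at most $2n^\eta$ views in $G$.

Let $\mathcal X$ be the set of views in $G$ that belong to buyers with at most $2n^\eta$ views. By (2), $1/\rho_{H_y}(x)\le\omega(x)$, where $\omega(x)=1/\mathrm{rk}_G(x)+n^{\eta-1}$. Since $|\mathcal X|\le 2n$,
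$$\sum_{(x,c')\in\mathcal X}\omega(x)=O(n^{\eta}\log n). \tag{3}$$

Fix $(x,c')\in\mathcal X$ and put $J=G[x,c']$. If (O3) fails for $y$ at this view, there are two possibilities.

- Buyer $y$ is one of the $O(n^{11/12})$ buyers of $J$ who are not regular in $J$.
- Her main view in $J$ is credible and has a buyer set $U$ with $|U|\ge n^{11/12}$, but some $z\in K(U-y)$ lies outside $W_y$. Then $z\in L_G(y)$, and so $z\notin\{x,y\}$.

By (1) and $\kappa\le n^{\eta}$, the probability for this view is at most
$$\frac{\kappa}{n}\cdot2\kappa\,\omega(x)\Big(O(n^{11/12})+n\log_2n\cdot\frac{2\kappa}{n^{11/12}}\Big)=O\big(\kappa^2\omega(x)\,n^{-1/12}\big).$$
By (3) and $2\eta<1/12$, the total for Case 4 is $O(\kappa^2n^{-\eta})$.

Adding the four cases gives the stated bound. For the second claim, take $n_0=\lceil(C_1(\Lambda k)^2/\varepsilon)^{25}\rceil$ with a large constant $C_1$. Finally, by anonymity, the set of types determines the welfare and revenue of ALL. Those of MetaView are never negative, so the last claim follows. ∎

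**Mechanisms without money.** The proofs of feasibility, IC, IR and the probability bound do not use quasi-linear utility. They need only that each buyer ranks her own outcomes, and that replacing some outcomes by the null outcome preserves feasibility.

As an example, consider assigning $m$ seats, each of which ranks applicants by a verifiable score in their labels. Applicant-proposing deferred acceptance is IC [3]. For each seat, shortlist its top $m+1$ applicants among those who accept it. Add the applicant with the largest label so that the list is non-empty. This list satisfies (S1).

If a seat has further applicants, one of its top $m+1$ is unmatched. In a stable matching the seat then goes to someone ranked higher still. So an applicant off the list neither holds a seat nor blocks, and removing such applicants leaves the set of stable matchings unchanged. This gives (S2). Under the assumptions of Theorem 7, MetaView thus finds the applicant-optimal stable matching of the whole network with probability at least $1-\varepsilon$.

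## 4 Combinatorial Auction with Single-minded Buyers

A *single-minded* buyer has one value for every superset of her desired bundle, and value zero for all other bundles. Suppose that desired bundles come from a family $\mathcal B$ of non-empty bundles.

The LOS mechanism [11] sorts the bids by value divided by a fixed power of the bundle size. We break ties by label. It accepts each bid that is disjoint from those already accepted, and charges each winner her critical value. It is IC and IR, and its payments are non-negative.

**Theorem 8.** *LOS has a shortlist of size $2|\mathcal B|$. Hence, for $\Lambda$-balanced types, an IC, IR and ND mechanism reproduces its outcome with probability at least $1-\varepsilon$ on every network with at least $\mathrm{poly}(\Lambda|\mathcal B|/\varepsilon)$ buyers.*

*Proof.* Let $K(S)$ consist of the first two bidders for each bundle. This satisfies (S1).

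Only the first bidder for a bundle can be accepted. So on $S$, and on $S-j$ for any buyer $j$, all accepted bids belong to $K(S)$. Deleting rejected bids does not change a greedy run. The allocation is determined by the run on $S$. The critical value of $j$ is determined by the first bid accepted on $S-j$ that meets her bundle, and is zero if there is none. This gives (S2). Now apply Theorems 2 and 7. ∎

## 5 Combinatorial Auction with General Valuation Buyers

### 5.1 The VCG Mechanism

VCG selects an allocation of maximum welfare and charges each buyer the loss that she causes to the others. Among optimal allocations we select the one that maximises $\sum_x\ell_x\cdot b_x$, where $\ell_x$ is the label of $x$ and $b_x$ is the indicator vector of her bundle. For almost all labels, this choice is unique for all valuations.

A valuation is *generated by* a family $\mathcal B$ of non-empty bundles if each bundle is worth as much as its best subset in $\mathcal B\cup\{\emptyset\}$. For such valuations we let VCG allocate only bundles from $\mathcal B$. For identical items it allocates quantities, and the tie-breaking term for quantity $q$ is the $q$-th coordinate of the label.

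A valuation is *gross substitutes* [10] if raising the prices of some items never forces the buyer to drop a demanded item whose price is unchanged. This class is closed under adding an additive valuation. We use one published result: when all buyers have gross substitutes valuations, the optimal welfare is a submodular function of the set of buyers [1].

**Theorem 9.** *VCG has a shortlist of size*

1. *$(m+1)|\mathcal B|$ for valuations generated by $\mathcal B$, and hence $(m+1)2^m$ for all monotone valuations;*
2. *$m(m+1)$ for arbitrary monotone valuations over identical items;*
3. *$m(m+1)$ for gross substitutes valuations.*

*In each case, let $k$ be this size. For $\Lambda$-balanced types, an IC, IR and ND mechanism returns the VCG allocation and payments of the whole network with probability at least $1-\varepsilon$, on every network with at least $\mathrm{poly}(\Lambda k/\varepsilon)$ buyers.*

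*Proof.* Let $\mathrm{Win}(S)$ be the set of buyers who receive a non-empty bundle on $S$. It has at most $m$ members, and deleting other buyers does not change the selected allocation. So (S2) holds whenever $K(S)$ contains $\mathrm{Win}(S)$ and every $\mathrm{Win}(S-j)$.

For (1), rank the buyers for each $b\in\mathcal B$ by $(v_x(b),\ell_x\cdot b)$, in lexicographic order. Let $K(S)$ consist of the top $m+1$ buyers in each ranking. This satisfies (S1). Suppose that on $S$ or $S-j$, the bundle $b$ goes to a buyer outside its top $m+1$. There are at most $m-1$ other winners, so one of the top $m+1$ is present and receives nothing. Giving $b$ to her improves the allocation, a contradiction.

For (2), use the same argument with one ranking for each quantity.

For (3), put $K(S)=\mathrm{Win}(S)\cup\bigcup_{j\in S}\mathrm{Win}(S-j)$. Only the terms with $j\in\mathrm{Win}(S)$ add new buyers, so $|K(S)|\le m+m^2$.

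Fix $S$ and perturb each valuation to $v_x(b)+\delta\,\ell_x\cdot b$. For small $\delta>0$, the selected allocation on every subset of $S$ is the unique optimum of the perturbed valuations. This optimum allocates every item, so $K(S)\neq\emptyset$. By uniqueness, a buyer wins exactly when her marginal contribution to the perturbed optimum is positive. By submodularity, a winner stays a winner when others leave. This gives (S1).

The last claim follows from Theorems 2 and 7. ∎

**Remark.** The scheme MetaMSN-m of [5] is stated to preserve IC for every classical mechanism, but it does not do so for VCG. Let the seller know $a$ and $b$, and let $b$ know $c$. Give these three buyers additive values $(4,2)$, $(1,0)$ and $(10,10)$ for two items. Under truthful reports, $b$ loses and is exhausted, so $c$ joins and takes both items. If $a$ reports $(0,2)$, then nobody is exhausted and $a$ gets the second item for free.

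### 5.2 Lower Bounds

For general valuations, Theorem 9 needs exponentially many buyers. We show that every mechanism does. In this subsection mechanisms may be randomised, and IC, IR and ND need hold only in expectation over their coins. The construction uses complementary halves of the item set, as in [16].

**Theorem 10.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Let $m$ be even, and let $t\ge2$ satisfy $(17t)^2\le\frac12\binom{m}{m/2}$. There is a distribution $F$ over single-minded valuations with private bundles such that every IC, IR and ND mechanism obtains at most $1-\varepsilon_0$ times the expected optimal welfare on some tree with between $t$ and $17t$ buyers, whose valuations are i.i.d. from $F$.*

The mechanism may know $F$ and may pay buyers. The largest admissible $t$ is $2^{m/2-O(\log m)}$.

*Proof.* Fix $N=(17t)^2$ different partitions of the items into a first and a second half of equal size, no two of which use the same halves. We call them *pairs*. Two halves are disjoint only if they form a pair. Under $F$, a buyer desires one of the $2N$ halves, chosen uniformly, and independently has value $1$ or $4$ with equal probability. The optimal welfare is at most $8$.

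Let $\mu$ be the following distribution on instances. The network consists of $t$ directed paths leaving $s$, called *legs*. Their lengths are independent and uniform in $\{1,\dots,17\}$, and the valuations are i.i.d. from $F$. Suppose that a mechanism obtains at least $1-\varepsilon$ times the expected optimum on every such tree. Its expected loss under $\mu$ is then at most $8\varepsilon$.

**A crossing instance.** Draw an instance $I$ as follows.

- Choose an ordered pair of distinct legs uniformly, and give both length $17$. Draw the other lengths as in $\mu$.
- Choose $y$ uniformly among the first $16$ buyers of the first leg, and $y'$ likewise on the second leg.
- Let $z$ be the last buyer of the second leg, and let $z'$ be the last buyer of the first leg.
- Give $y$ and $z$ the first and second halves of one pair. Give $y'$ and $z'$ the first and second halves of another. These four buyers have value $4$.
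- Give every other buyer a pair of her own, a random half of it, and a random value in $\{1,4\}$.

The pairs are drawn uniformly without replacement. Let $q$ be the probability that $y$ gets her bundle in $I$, and let $p$ be her expected payment. Both are taken over $I$ and the mechanism's coins. The bundles of $y$ and $y'$ intersect, and the construction is symmetric in them. So $q\le1/2$.

**Hiding.** Let $I_1$ be the instance in which $y$ has value $1$ and invites nobody. This removes $z'$, so $y$ and $z$ hold the only complete pair. In particular, $I_1$ determines $y$, $z$ and the two chosen legs.

Consider a fixed instance with $n\le17t$ buyers. Since $n^2\le N$, there are at least $N^{n-1}/2$ ways to draw $n-1$ pairs in order. So $I_1$ equals this instance with probability at most
$$\frac{1}{t(t-1)}\cdot17^{-(t-2)}\cdot\frac1{16}\cdot2N^{-(n-1)}\cdot4^{-(n-3)}.$$
Its probability under $\mu$ is $17^{-t}(4N)^{-n}$. The ratio is at most $A=16\cdot17^4$, so the expected loss on $I_1$ is at most $8A\varepsilon$.

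The optimum of $I_1$ is $5$, and every allocation that does not satisfy $y$ has welfare at most $4$. Hence $y$ is satisfied in $I_1$ with probability at least $1-8A\varepsilon$. By IR, her expected payment there is at most this probability. In $I$ she can make the report that leads to $I_1$, so IC gives
$$4q-p\ge3(1-8A\varepsilon). \tag{4}$$

**Rewards.** Let $I_0$ arise from $I$ by giving $y$ a random unused pair, a random half of it and a random value. Her valuation is now drawn like those of the other buyers before $z'$ on her leg. So, given $I_0$ and the chosen legs, $y$ is uniform among $16$ buyers.

By IR and ND, the expected utilities in $I_0$ are non-negative and sum to at most $8$. Hence the expected utility of $y$ in $I_0$ is at most $1/2$. By reporting her valuation from $I$, she would get at least $-p$ on average. So IC gives $-p\le1/2$.

Together with $q\le1/2$, inequality (4) yields $5/2\ge3-24A\varepsilon$. Thus $\varepsilon\ge1/(48A)$, and we may take $\varepsilon_0=1/(50A)$. ∎

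The same construction shows that the dependence on the number of bundles in Theorem 9 is of the right form for smaller bundles too.

**Theorem 11.** *There is an absolute constant $c_0>0$ such that, whenever $17\le d\le c_0m$, the following holds for some $t=(m/d)^{\Omega(d)}$. Every IC and IR mechanism that never pays a buyer misses the optimal welfare with probability at least $\varepsilon_0$ on some tree with at least $t$ buyers, under some exchangeable distribution of single-minded valuations with bundles of at most $d$ items.*

*Proof.* Put $d'=d-1$ and $M=\lfloor(m-2)/(2d')\rfloor$. We use two special items, and a first and a second copy of each element of $[d']\times[M]$.

The greedy Gilbert–Varshamov construction gives at least $M^{d'}/(2^{d'}M^{3d'/4})=(M/16)^{d'/4}$ words in $[M]^{d'}$, any two of which differ in more than $3d'/4$ positions. Each word $w$ defines a pair. Its first bundle consists of the first special item and the first copies of the elements $(i,w_i)$. Its second bundle is defined in the same way from the second special item and the second copies.

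Put $t=\lfloor(M/16)^{d'/8}/17\rfloor$, and use $N=(17t)^2$ of these pairs. Add $f=d'M$ *fillers*, one for each element. A filler desires both copies of her element and has value $4/d'$. If $c_0$ is small enough, then $t=(m/d)^{\Omega(d)}$ and $t\ge35f+2$.

Repeat the construction of Theorem 10. Under $\mu$, the fillers occupy uniformly random positions, so the valuations are exchangeable on each tree. In $I$, they occupy uniformly random positions outside the two chosen legs. This multiplies the ratio of probabilities by at most $(1+34/(t-2-f))^f\le e$.

In $I_1$, compare each allocation with the one that serves exactly the fillers. Because of the special items, at most two non-fillers can be served.

- Serving $y$ and $z$ gains $5-4=1$.
- Serving one non-filler gains at most $0$.
- Serving any other two non-fillers displaces more than $7d'/4$ fillers, and so gains less than $8-7=1$.

Every optimal allocation therefore satisfies $y$. If the mechanism misses the optimum with probability at most $\varepsilon$ on each tree, the argument for (4) gives $4q-p\ge3(1-eA\varepsilon)$. Here $p\ge0$. Also $q\le1/2$, since $y$ and $y'$ both desire the first special item. Hence $\varepsilon\ge1/(3eA)>\varepsilon_0$. ∎

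**Limitation of MetaView.** The exponents in Theorem 7 are large and have not been optimised, so the theorem says nothing about networks of the sizes tested in [5]. Early buyers are never served. MetaView therefore has no welfare guarantee on small networks or under adversarial placement, even against FIRST. We make no claim about classical mechanisms without a shortlist, or about false identities and collusion.

## 6 Conclusion

We designed a meta-mechanism that preserves, with high probability, the entire outcome of any classical auction with a shortlist, on every sufficiently large network of randomly placed buyers. It needs no prior and no rewards for invitations. For VCG and a small fixed failure probability, polynomially many buyers suffice under gross substitutes, while general valuations require $2^{\Theta(m)}$. Finding the best exponent in the shortlist size remains open.

## APPENDIX

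## A Proofs of the Graph Lemmas

The network $H$ is fixed, and we drop it from subscripts.

**Proof of Lemma 3.** By (G3), at most $n^{11/12}$ buyers have $\rho(x)<n^{11/12}$.

Put $P=n^{1/4}$ and $Q=n^{1/12}$. If the main view of $x$ is not credible, then $\Psi(x)<P$ and every child subtree of $x$ has fewer than $Q$ members. Among such buyers, those with $|D(x)|\ge Q$ have disjoint subtrees, so there are at most $n/Q$ of them. It remains to count the buyers with $|D(x)|<Q$ and $\Psi(x)<P$.

For $x\in D(u)$, let $\Phi(u,x)$ be the product of $h(|D(a)|/|D(a')|)$ over the edges $(a,a')$ of the tree path from $u$ to $x$. Define
$$Z(u)=\sum_{x\in D(u),\ |D(x)|<Q}\Phi(u,x)^{-3/2}.$$
We show by induction that $Z(u)\le\sqrt{Q\,|D(u)|}$.

If $|D(u)|<Q$, this follows from $Z(u)\le|D(u)|$. Otherwise put $p_w=|D(w)|/|D(u)|$ for each child $w$ of $u$. Then
$$Z(u)=\sum_w h(1/p_w)^{-3/2}Z(w)\le\sqrt{Q\,|D(u)|}\,\sum_w h(1/p_w)^{-3/2}\sqrt{p_w}.$$
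A child with $p_w\le1/2$ contributes $p_w^2\le p_w/2$ to the last sum. At most one child has $p_w>1/2$, and it contributes $\sqrt{p_w}\le1/2+p_w/2$. Since $\sum_wp_w\le1$, the sum is at most $1$. This completes the induction.

In the definition of the score, $\sigma_j=|D(x_j)|-(|D(x)|-1)$. Hence $\sigma_{j-1}/\sigma_j\ge|D(x_{j-1})|/|D(x_j)|$. As $h$ is non-decreasing, $\Psi(x)\ge\Phi(s,x)$. Each remaining buyer thus contributes at least $P^{-3/2}$ to $Z(s)$. Their number is at most $P^{3/2}\sqrt{Q(n+1)}=O(n^{11/12})$. ∎

**Proof of Lemma 4.** Let $s=x_0,x_1,\dots,x_t=z$ be the tree path to $z$, and put $\rho_j=\rho(x_j)$. Then $0=\rho_0<\rho_1<\dots<\rho_t$. Only $x_1,\dots,x_{t-1}$ can have a view that omits $z$.

We show that, for every integer $N\ge1$, only $O(N^{11/12})$ indices $j$ with $N\le\rho_j<2N$ have a credible view omitting $z$. Summing over $N=n_0,2n_0,4n_0,\dots$ then proves the lemma.

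**Case 1: the view is credible by its size.** It omits $z$, so by (G2) it omits $x_{j+1}$. All its buyers therefore lie in $R(x_{j+1})$, which gives $\rho_{j+1}-\rho_j\ge N^{1/12}$. At most $N^{11/12}+1$ indices in the range have this property.

**Case 2: the view is credible by the score.** For an integer $v>\rho_j$, put $a_j(v)=h\big((v-\rho_{j-1})/(v-\rho_j)\big)^{1/3}$. For an integer $v>\rho_i$, put
$$\psi_i(v)=\prod_{j>i,\ \rho_j<v}a_j(v).$$
Then $\Psi(x_j)^{1/3}=\psi_0(\rho_j+1)$. We claim that for every $i$ and every integer $\ell\ge1$,
$$\sum_{u=1}^{\ell}\psi_i(\rho_i+u)\le10\,\ell. \tag{5}$$

We use downward induction on $i$. For $i=t$, every term is $1$. For $i<t$, telescoping the product gives
$$\psi_i(v)=1+\sum_{j>i,\ \rho_j<v}\big(a_j(v)-1\big)\psi_j(v). \tag{6}$$

Put $g_j=\rho_j-\rho_{j-1}$ and $w_j(u)=a_j(\rho_j+u)-1$. Then $w_j(u)=(1+g_j/u)^{1/3}-1$ for $1\le u\le g_j$, and $w_j(u)=0$ for $u>g_j$. This weight is non-negative and non-increasing. Summation by parts and the induction hypothesis give
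$$\sum_{u\ge1}w_j(u)\,\psi_j(\rho_j+u)\le10\sum_{u=1}^{g_j}w_j(u)\le10g_j\int_0^1\big((2/\xi)^{1/3}-1\big)\,d\xi\le9g_j,$$
because the integral equals $\tfrac32\cdot2^{1/3}-1<0.9$.

Now sum (6) over $\rho_i<v\le\rho_i+\ell$. Only indices $j$ with $\rho_j<\rho_i+\ell$ contribute, and their gaps $g_j$ add up to at most $\ell$. The sum is therefore at most $\ell+9\ell$, which proves (5).

Each index counted in Case 2 has $\psi_0(\rho_j+1)\ge N^{1/12}$ and $\rho_j+1\le2N$. By (5) with $i=0$ and $\ell=2N$, there are at most $20N^{11/12}$ such indices. ∎

**Proof of Lemma 5.** Fix an integer $N\ge1$, and consider the buyers with $N\le\rho(x)<2N$. We claim that, after at most one of them is set aside, they have at most $4N$ children in total.

This is clear if $|V(H)|\le4N$. Otherwise each of their subtrees contains more than half of the buyers, so they lie on one tree path. Set aside the deepest of them, $x$. The children of the others all lie in $R(x)\cup\{x\}$, which has fewer than $2N$ members. This proves the claim.

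Hence the range contains at most $4N^{24/25}+1$ hubs, and each contributes at most $1/N$ to the sum. Summing over $N=n_0,2n_0,4n_0,\dots$ proves the lemma. ∎
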